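# Collapsibility of doubly-nonparametric generalized additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a doubly-nonparametric generalized additive model the response may follow any exponential family. Such a model might therefore be expected to absorb the extra variation caused by omitting an independent covariate. All cases in which it does so are determined, for any analytic link, any distribution of the omitted effect and any family with identifiable mixtures. Up to affine changes there are five: the normal–normal, Poisson–gamma, gamma–beta and negative-binomial–beta models, and a size-biasing construction available for every family bounded on one side. The omitted effect is never bounded, and only the normal model allows two effects to be omitted both separately and together. Logistic models, whose mixtures are not identifiable, are also classified, and an exceptional bounded solution is found for two trials.

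## 1. Introduction

Generalized additive models (GAMs, Hastie and Tibshirani, 1990) link the mean of a response $Y$ to an additive predictor $\eta=\sum_{j=1}^d f_j(X_j)$, with the response drawn from a given exponential family. The doubly-nonparametric GAMs of Huang and Zhang (2016) leave the family unspecified as well. They rest on the exponential tilt representation of Rathouz and Gao (2009) and Huang (2014), in which a reference distribution is estimated along with the mean. See Lang et al. (2026) for a recent development of tilt models.

Few regressions include every relevant covariate. When one is left out of a classical GAM, the remaining variation is usually too large for the chosen family, so that a Poisson model, for example, ceases to be Poisson. A doubly-nonparametric GAM seems better placed, because its reference distribution can spread out to accommodate over-dispersion. This suggests a question. *If an independent covariate is omitted from a doubly-nonparametric GAM, is the result still a doubly-nonparametric GAM?* The answer decides whether two nested models can both be correct. It also determines which random-intercept generalized linear models (GLMs) are marginally GLMs.

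Existing work addresses parts of this question. For the mean alone, Gail et al. (1984) identified the identity and log links as those unaffected by an omitted covariate. Wang and Louis (2003) constructed "bridge" distributions under which other links are retained after rescaling. Conjugate random effects give explicit marginal distributions (Lee and Nelder, 1996; Molenberghs et al., 2010), but these need not form an exponential family. Kenward and Molenberghs (2016) compare bridging with conjugacy.

The closest work is that of Lindsay (1986), who constructed, for an arbitrary exponential family, mixing distributions whose mixtures again form an exponential family. There the mixing distribution may change shape with the parameter. The effect of an independent covariate must instead have the same distribution at every value of the remaining predictor.

This paper shows that the latter requirement leaves exactly five possibilities, even when the original family, the reduced family, both links and the distribution of the omitted effect are all free. Four are classical identities: the convolution of normal distributions, the Poisson–gamma mixture of Greenwood and Yule (1920), and two consequences of the beta–gamma product formula. We have not found the fifth in the literature. It equips any family bounded on one side with a link under which an exponential effect can be omitted. The main contribution is the proof that there are no others.

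Section 3 states the classification and its consequences. It covers every continuous family and the usual count families. Binomial responses behave differently, and logistic models are treated separately in Section 4.

## 2. Model and method

### 2.1. Doubly-nonparametric GAMs

Let $F$ be a non-degenerate distribution on $\mathbb R$ such that $b(t)=\log\int e^{ty}\,dF(y)$ is finite on an interval with non-empty interior $\Theta$. The exponential family of $F$ consists of the tilts
$$
dP_t(y)=\exp\{ty-b(t)\}\,dF(y).
$$
Write $\mu(\cdot)$ for the inverse link, which we take to be increasing. Given the covariates, the response has distribution $P_{\theta(\eta)}$, where
$$
b'(\theta(\eta))=\mu(\eta). \tag{1}
$$
Both $F$ and the components $f_j$ of $\eta$ are unspecified.

### 2.2. Reduced models

Suppose that $X_d$ is independent of the other covariates and is omitted. Write $u=\sum_{j<d}f_j(X_j)$ for the retained predictor and $Z=f_d(X_d)$ for the omitted effect. Equally, $Z$ may be a sum of omitted components or a random intercept. Given the retained covariates, the response has distribution and mean
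$$
Q_u=E\,P_{\theta(u+Z)},\qquad m(u)=E\,\mu(u+Z). \tag{2}
$$

We call the model **collapsible over $Z$** if the distributions $Q_u$, for $u$ in some open interval $I$, are exponential tilts of a single distribution. On that interval the reduced model is then a doubly-nonparametric GAM with inverse link $m$. If the model is not collapsible, no reference distribution, link and additive components can reproduce the $Q_u$ on any interval.

We say that the **link is retained** if $m(u)=\mu(\alpha u+\beta)$ on $I$ for some constants $\alpha>0$ and $\beta$. Collapsibility does not require this.

Both properties are unaffected by shifts of $Y$, $\eta$ and $Z$, by a positive rescaling of $Y$, by a common positive rescaling of $\eta$ and $Z$, and by changing the signs of all three. We refer to these operations as *affine changes*.

## 3. Collapsibility theory

For a distribution $F$ on $(0,\infty)$ with $\int y^{-1}dF(y)<\infty$, define
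$$
b_1(t)=\log\int y^{-1}e^{ty}\,dF(y),\qquad t\in\Theta .
$$
This function is strictly increasing, so $\eta=b_1(\theta)$ together with (1) defines a link. All proofs are given in the Supplementary material.

**Proposition 1 (Classification of collapsible models).** *Under Assumptions A1–A3 in the Appendix, the model is collapsible over $Z$ if and only if, after affine changes, it is one of the models in Table 1.*

**Table 1.** Collapsible models. The second and last columns give variance functions, where applicable. In cases (iii) and (iv), $0<a<r$.

| case | original family | link | omitted effect | reduced family |
|---|---|---|---|---|
| (i) | normal, $\sigma^2$ | $\mu=\eta$ | $Z\sim N(0,\tau^2)$ | normal, $\sigma^2+\tau^2$ |
| (ii) | Poisson, $\mu$ | $\mu=e^\eta$ | $e^Z$ gamma with shape $a$ | negative-binomial, $m+m^2/a$ |
| (iii) | gamma, $\mu^2/r$ | $\mu=e^\eta$ | $e^Z\sim\mathrm{Beta}(a,r-a)$ | gamma, $m^2/a$ |
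| (iv) | negative-binomial, $\mu+\mu^2/r$ | $\mu=e^\eta$ | $e^Z\sim\mathrm{Beta}(a,r-a)$ | negative-binomial, $m+m^2/a$ |
| (v) | any $F$ on $(0,\infty)$ with $\int y^{-1}dF<\infty$ | $\eta=b_1(\theta)$ | $e^Z$ uniform on $(0,1)$ | tilts of $y^{-1}dF(y)$ |

No density, moment or support condition is imposed on $Z$. Assumption A3, the identifiability of mixtures, holds for every continuous family. It also holds for the Poisson and negative-binomial families, and for those obtained by inflating their reference distributions at zero.

Case (v) is infinite-dimensional, since any family bounded on one side takes this form after an affine change. There, each original distribution is the size-biased version of a member of the reduced family. Case (v) overlaps with (iii) and (iv) when $r-a=1$.

**Proposition 2 (Bounded effects, retained links and repeated omission).** *Suppose that Assumptions A1–A3 hold for each omitted effect considered.*

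*(a) The model is not collapsible over any bounded effect, or any effect whose distribution has an atom.*

*(b) The model is collapsible and retains its link if and only if, after affine changes, it is one of cases (i)–(iv).*

*(c) Let $Z_1$ and $Z_2$ be independent. The model is collapsible over each of $Z_1$, $Z_2$ and $Z_1+Z_2$ if and only if the family is normal, the link is affine, and both effects are normal.*

Part (a) applies whenever $f_d$ is continuous, $f_d(X_d)$ is not constant and the covariate space is compact. For bounded effects, A3 holds for every count family supported on all the non-negative integers. Thus, for continuous or count responses with bounded covariates, two models that differ by a relevant independent covariate are never both correct. Part (b) shows that bridging and membership of an exponential family are compatible only for the identity and log links, up to affine changes.

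## 4. Examples

### 4.1. Count data

A Poisson model with a normal random intercept is not marginally an exponential family for any analytic link, because normal effects occur only in case (i). Similarly, the simulation design of Huang and Zhang (2016) has independent covariates and bounded components. Omitting any active covariate from their Poisson, negative-binomial or Conway–Maxwell–Poisson settings therefore leaves the doubly-nonparametric class.

Case (v) gives a positive example. Let $Y-1$ be Poisson with mean $\lambda$. Up to a constant, $b_1=\log(e^\lambda-1)$, so the inverse link for $\lambda$ is the softplus function $\lambda(\eta)=\log(1+e^\eta)$. If $-Z$ is standard exponential, then
$$
Q_u\{y\}=e^{-u}\int_0^{e^u}\frac{\{\log(1+x)\}^{y-1}}{(y-1)!\,(1+x)}\,dx
=\frac{\lambda(u)^y}{y!\,(e^{\lambda(u)}-1)},\qquad y=1,2,\ldots
$$
A shifted Poisson model thus collapses exactly to a zero-truncated Poisson model.

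### 4.2. Binomial data

Mixtures of binomial distributions are not identifiable, so Proposition 1 does not apply. For the logit link a complete answer is still available. Put $p(\eta)=e^\eta/(1+e^\eta)$. For $0<\gamma<1$ and $t>0$, define
$$
D(t)=1+2\gamma t+t^2,\qquad M(t)=\frac{\gamma t+t^2}{D(t)},\qquad
U(t)=\int_1^t\frac{\gamma+2x+\gamma x^2}{\gamma xD(x)}\,dx .
$$

**Proposition 3 (Logistic models).** *For each $\gamma\in(0,1)$ there is a bounded, symmetric, non-degenerate variable $Z_\gamma$, unique in distribution, such that*
$$
E\,p(U(t)+Z_\gamma)=M(t)\quad\text{for all }t>0. \tag{3}
$$
*Let $Y$ be binomial with $N$ trials and success probability $p(\eta)$, and let $Z$ be non-degenerate.*

*(a) If $N=1$, the model is always collapsible over $Z$.*

*(b) If $N=2$, it is collapsible if and only if $Z$ is distributed as a shift of some $Z_\gamma$. For $Z=Z_\gamma$, the probabilities of $0,1,2$ under $Q_{U(t)}$ are proportional to $1,\,2\gamma t,\,t^2$.*

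*(c) If $N\ge3$, it is never collapsible.*

Part (b) shows that the identifiability assumption cannot be weakened to the requirement that the response be non-binary.

## 5. Discussion

A free reference distribution allows for a wide range of over-dispersion, but it rarely reproduces the over-dispersion caused by an omitted covariate. Under the identity and log links the reduced mean, when finite, keeps its form. What is lost is the probability model, on which prediction and model-based resampling depend.

These results concern exact collapsibility, and they do not measure how well a reduced model can be approximated. They also leave unclassified the finite-support models other than those of Section 4.2, and discrete families not covered by A3. Independence is essential: if the distribution of $Z$ may depend on $u$, equation (S1) below can be used to construct many further examples, as in Lindsay (1986).

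## Appendix

Propositions 1 and 2 use the following conditions.

**A1.** The inverse link $\mu$ is real-analytic on an open interval $J$, takes values in $b'(\Theta)$, and satisfies $\mu'>0$.

**A2.** The real random variable $Z$ is non-degenerate, and $u+z\in J$ for all $u\in I$ and all $z$ in the support of $Z$.

**A3.** Mixtures are identifiable. That is, two measures $\nu,\nu'$ on $\mathbb R$ coincide whenever $\int e^{ty}d\nu(t)$ and $\int e^{ty}d\nu'(t)$ are versions of the same probability density with respect to $F$. If $Z$ is bounded, this is required only for compactly supported measures.

## Supplementary material

### S1. Identifiability

The following sufficient conditions are standard.

**Lemma 1.** *Assumption A3 holds in each of these cases:*

*(a) $F$ is not purely atomic;*

*(b) $F$ has support $\{0,1,2,\ldots\}$ and $\sum_{j\ge1}F\{j\}^{1/(2j)}=\infty$;*

*(c) $Z$ is bounded and $F$ charges every sufficiently large integer.*

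**Proof.** In (a), the two Laplace transforms are finite and equal on an uncountable set. This set has an accumulation point in the interior of its convex hull, where both transforms are analytic. They therefore agree on an interval, and $\nu=\nu'$.

In (b) and (c), the value $m_j$ of the transform at an integer $j$ is the $j$th moment of the image of $\nu$ under $t\mapsto e^t$. In (b) we have $m_j\le 1/F\{j\}$. Carleman's condition $\sum m_j^{-1/(2j)}=\infty$ then holds, and the moments determine a measure on $[0,\infty)$ (Akhiezer, 1965). In (c) the image has compact support in $(0,\infty)$, so its moments of all large orders determine it by the Weierstrass theorem. ∎

### S2. A differential equation for the omitted effect

Let $\pi$ be the distribution of $Z$, and let $z_-<z_+$ be the ends of its support, possibly infinite. On $J$, define the analytic functions
$$
h=1/\theta'>0,\qquad k=\mu-h' .
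$$
By (1), the variance of $P_{\theta(\eta)}$ is $h(\eta)\mu'(\eta)$.

Suppose that the model is collapsible. Fix $u_0\in I$, let $\tilde b$ be the cumulant generating function of $Q_{u_0}$, and write
$$
dQ_u(y)=\exp\{\psi(u)y-\tilde b(\psi(u))\}\,dQ_{u_0}(y).
$$

**Lemma 2.** *After shrinking $I$, the functions $\psi$ and $m$ are smooth and $\psi'>0$. Put $\tilde h=1/\psi'$. Then, for every $u\in I$:*

*(a) $h(u+z_\pm)=\tilde h(u)$ at each finite endpoint $z_\pm$;*

*(b) $h(u+z)<\tilde h(u)$ for $z_-<z<z_+$;*

*(c) $Z$ has a density that is positive and analytic on $(z_-,z_+)$, and its logarithmic derivative $s$ satisfies*
$$
k(u+z)-m(u)=s(z)\,\{h(u+z)-\tilde h(u)\},\qquad z_-<z<z_+ . \tag{$*$}
$$

**Proof.** *Step 1: the mixing measures are translates.* Define
$$
\nu_u(A)=E\big[e^{-b(\theta(u+Z))}\,1\{\theta(u+Z)\in A\}\big].
$$
This measure is locally finite on $\mathbb R$, because the convex function $b$ is bounded below on bounded sets. Its Laplace transform is $dQ_u/dF$. Translating a measure by $x$ multiplies its transform by $e^{xy}$, so A3 gives
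$$
\nu_u=e^{-\tilde b(\psi(u))}\,\nu_{u_0}(\,\cdot-\psi(u)). \tag{S1}
$$

*Step 2: smoothness.* Choose $y_0$ with $0<F(y_0,\infty)<1$. The mass that a tilt gives to $(y_0,\infty)$ is continuous and strictly increasing in the tilting parameter. By (2), $Q_u(y_0,\infty)$ is continuous and strictly increasing in $u$, and hence so is $\psi$. Thus $\psi(I)$ is an open interval on which $\tilde b$ is smooth, and $Q_u$ has finite mean $m(u)=\tilde b'(\psi(u))$.

For $f\in C_c^\infty(J)$, put $\varphi(t)=f(\theta^{-1}(t))e^{b(t)}$, extended by zero. By (S1),
$$
Ef(u+Z)=R_f(\psi(u)),\qquad R_f(x)=e^{-\tilde b(x)}\int\varphi(t+x)\,d\nu_{u_0}(t). \tag{S2}
$$
The left side is smooth in $u$, and $R_f$ is smooth on $\psi(I)$. The distribution of $u+Z$ varies with $u$, so some $R_f$ is non-constant. The inverse function theorem makes $\psi$ smooth on a subinterval of $I$, and $\psi'>0$ on a smaller one.

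If $z_\pm$ is finite, comparing the ends of the supports in (S1) shows that $\theta(u+z_\pm)-\psi(u)$ is constant. Differentiation gives (a).

*Step 3: integration by parts.* Fix $u$, and put
$$
v(z)=\tilde h(u)-h(u+z),\qquad c(z)=\mu(u+z)-m(u),\qquad w(z)=E[c(Z)1\{Z>z\}].
$$
Since $\varphi'(t)=(hf'+\mu f)(\theta^{-1}(t))e^{b(t)}$, differentiating (S2) gives
$$
E[v(Z)f'(u+Z)]=E[c(Z)f(u+Z)].
$$
This is an identity of the type studied by Stein (1986). It says that $(v\pi)'=-c\pi$ in the sense of distributions on $J-u$. Hence
$$
v(z)\,\pi(dz)=\{w(z)+C\}\,dz
$$
for some constant $C$.

The function $c$ is strictly increasing and $Ec(Z)=0$. It follows that $w$ is unimodal, is positive on $(z_-,z_+)$, vanishes outside $[z_-,z_+]$, and tends to zero at $\pm\infty$.

We claim that $C=0$. If an endpoint is finite, this follows by looking just beyond it. Suppose that both are infinite. If $C>0$, then $\tilde h(u)\pi(dz)\ge C\,dz$, which is impossible for a probability measure. If $C<0$, then $h(u+z)\pi(dz)\ge\frac12|C|\,dz$ for large $z$. Thus $\theta'=1/h$ is integrable at $+\infty$. The support of every $\nu_u$ then has the same finite upper end $\theta(\infty)$, contrary to (S1).

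*Step 4: the density.* If $v(z_0)=0$, then $v(z)=O(|z-z_0|)$. Since $\pi$ is finite and $v\pi=w\,dz$, the function $w(z)/|z-z_0|$ is integrable near $z_0$. Both one-sided limits of $w$ at $z_0$ must therefore vanish.

This cannot happen inside $(z_-,z_+)$. So $v$ has no zero there and has the sign of $w$, which proves (b). At a finite endpoint $v$ vanishes by (a). Hence the jump of $w$ there, of size $|c(z_\pm)|\pi\{z_\pm\}$, is zero. As $c(z_\pm)\ne0$, the endpoint carries no atom.

Thus $Z$ has density $w/v$. On $(z_-,z_+)$ we have $w'=-cw/v$, so this density is analytic, with logarithmic derivative $s=-(c+v')/v$. This is $(*)$. ∎

### S3. Proof of Proposition 1

*Sufficiency.* Cases (i) and (ii) are the normal convolution and Poisson–gamma formulas. A gamma variable of shape $r$, multiplied by an independent $\mathrm{Beta}(a,r-a)$ variable, is gamma of shape $a$. This gives (iii). It also gives (iv), on writing the negative-binomial distribution as a Poisson–gamma mixture.

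In case (v), the substitution $\eta=b_1(t)$ gives $e^\eta d\eta=e^{b(t)}dt$, and $b_1(t)\to-\infty$ as $t\to-\infty$. Therefore
$$
\frac{dQ_u}{dF}(y)=e^{-u}\int_{-\infty}^{u}e^{\theta(\eta)y-b(\theta(\eta))}e^\eta\,d\eta
=e^{-u}\int_{-\infty}^{\theta(u)}e^{ty}\,dt=\frac{e^{\theta(u)y-u}}{y}.
$$

*Necessity.* We apply Lemma 2 and distinguish three cases according to the support of $Z$. We use the fact that the variance function on an interval determines an exponential family (Morris, 1982).

**Case 1: both endpoints are finite.** Take $u'<u$ in $I$ with $u-u'<z_+-z_-$. Parts (a) and (b) of Lemma 2 give
$$
\tilde h(u')=h(u'+z_+)<\tilde h(u),\qquad \tilde h(u)=h(u+z_-)<\tilde h(u'),
$$
a contradiction.

**Case 2: exactly one endpoint is finite.** After affine changes, $(z_-,z_+)=(-\infty,0)$. By Lemma 2, $\tilde h=h$ on $I$, and $h$ is strictly increasing on $I$ and bounded near $-\infty$. Equation $(*)$ becomes
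$$
k(u+z)-m(u)=s(z)\{h(u+z)-h(u)\}. \tag{S3}
$$
Choosing $u$ with $h'(u)\neq0$ shows that $s$ has an expansion $s_{-1}/z+s_0+s_1z+\cdots$ at zero. Comparing the coefficients of $1$, $z$ and $z^2$ in (S3) gives, on $I$,
$$
k-m=s_{-1}h',\qquad k'=\tfrac12s_{-1}h''+s_0h',\qquad
\tfrac12k''=\tfrac16s_{-1}h'''+\tfrac12s_0h''+s_1h' . \tag{S4}
$$
The last two identities extend to $J$ by analyticity. Together they imply
$$
s_{-1}h'''=12s_1h' . \tag{S5}
$$

*Suppose that $s_{-1}=0$.* Then $m=k$ on $I$, and $k-s_0h$ is constant on $J$. By (S3), $s\equiv s_0$, and integrability of the density requires $s_0>0$. Rescale $\eta$ and $Z$ so that $s_0=1$. Then $e^Z$ is uniform on $(0,1)$.

Shift $Y$ so that $k=h$, that is, $\mu=h+h'$. We then have
$$
\frac{d}{d\eta}\,b(\theta(\eta))=\frac{\mu}{h}=1+\frac{h'}{h},
$$
so $e^{b(\theta)}=Che^\eta=C\,d(e^\eta)/d\theta$ for some $C>0$. Since $h$ is bounded near $-\infty$, we have $\theta(\eta)\to-\infty$ as $\eta\to-\infty$. Integration and Tonelli's theorem give
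$$
Ce^\eta=\int\!\!\int_{-\infty}^{\theta(\eta)}e^{ty}\,dt\,dF(y).
$$
Finiteness forces $F$ to be concentrated on $(0,\infty)$, with $\int y^{-1}dF<\infty$. The right side is then $e^{b_1(\theta)}$, and a shift of $\eta$ gives case (v).

*Suppose that $s_{-1}\ne0$.* By (S4) and (S5), both $h'$ and $\mu'=k'+h''$ solve $f''=\Lambda f$, where $\Lambda=12s_1/s_{-1}$. Since $\mu'>0$ on a half-line, $\Lambda$ cannot be negative. Since $h$ is non-constant and bounded near $-\infty$, it cannot be zero either. Put $\lambda=\sqrt\Lambda$. Boundedness excludes the term $e^{-\lambda\eta}$ from $h$, so (S4) gives
$$
h=A+Be^{\lambda\eta},\qquad \mu'=Ce^{\lambda\eta},\qquad A\ge0,\quad B,C,\lambda>0. \tag{S6}
$$
After affine changes, $\mu=e^\eta$ and $h=A+e^\eta/r$, with $A\in\{0,1\}$ and $r>0$. The variance is $h\mu'=A\mu+\mu^2/r$, so the family is gamma or negative-binomial.

Put $a=rEe^Z\in(0,r)$. Substituting $m(u)=ae^u/r$ and $k=(1-1/r)e^\eta$ into (S3) gives
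$$
s(z)=\frac{a-(r-1)e^z}{1-e^z}.
$$
The density of $Z$ is therefore proportional to $e^{az}(1-e^z)^{r-a-1}$. This is case (iii) or (iv).

**Case 3: both endpoints are infinite.** Now $J=\mathbb R$, and $h$ is bounded by Lemma 2(b). We first show that $h$ is constant, using the classical argument for functions whose translates span a finite-dimensional space (Aczél, 1966).

Differentiating $(*)$ in $u$ gives
$$
k'(u+z)=m'(u)+s(z)\{h'(u+z)-\tilde h'(u)\}. \tag{S7}
$$
Comparing this with the derivative of $(*)$ in $z$ gives
$$
s'(z)\{h(u+z)-\tilde h(u)\}=m'(u)-s(z)\tilde h'(u).
$$
No exponential function is integrable on $\mathbb R$, so $s'\ne0$ on some interval $K$. Dividing by $s'$ and differentiating in $z$, we obtain
$$
h'(u+z)=m'(u)\,(1/s')'(z)-\tilde h'(u)\,(s/s')'(z),\qquad z\in K.
$$
Let $\mathcal E$ be the span of $m'$ and $\tilde h'$, regarded as functions on $I$. For $z\in K$ it contains $h'(\cdot+z)$, and hence also $h''(\cdot+z)$ and $h'''(\cdot+z)$. As $\dim\mathcal E\le2$, the functions $h',h'',h'''$ are linearly dependent on an interval, and therefore on $\mathbb R$. A bounded function with this property has the form $A+B\cos(\omega\eta+\phi)$.

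If $h$ were non-constant, the translates of $h'$ would span the two-dimensional space of sinusoids of frequency $\omega$. This space would then equal $\mathcal E$. By (S7), $k'$ would be such a sinusoid, and so would $\mu'=k'+h''$. This contradicts $\mu'>0$.

So $h$ is constant and $k=\mu$. Differentiating $(*)$ in $z$ now gives
$$
\mu'(u+z)=-s'(z)\{\tilde h(u)-h\}.
$$
On taking logarithms, the mixed derivative in $u$ and $z$ vanishes. Hence $\mu'=Ce^{\lambda\eta}$ and $s'=-C'e^{\lambda z}$, with $C,C'>0$.

If $\lambda=0$, the link is affine, the variance $h\mu'$ is constant, and $Z$ is normal. This is case (i). Otherwise affine changes give $\mu=e^\eta$ and $h=1$, so the family is Poisson. The density of $Z$ is then proportional to $\exp(az-C''e^z)$, where $C''>0$ and integrability requires $a>0$. This is case (ii). ∎

### S4. Proof of Proposition 2

(a) Every effect in Table 1 is unbounded and has a density.

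(b) Cases (i)–(iv) clearly retain their links. Suppose that a model of type (v) does so. Extend its link to $J=b_1(\Theta)=(-\infty,\eta^*)$. The formula for $Q_u$ in Section S3 gives
$$
m(b_1(t))=b_1'(t),
$$
so $m=h>0$. Also $m(u)=\int_0^\infty\mu(u-x)e^{-x}dx$, so $m'=\mu-m>0$.

By analyticity, $m(u)=\mu(\alpha u+\beta)$ on the whole left half-line where both sides are defined. Since $m<\mu$, we have $\alpha u+\beta<u$ there. Thus either $\alpha>1$, or $\alpha=1$ and $\beta<0$. In both cases
$$
m'(x)=\mu(x)-m(x)=\int_x^{(x-\beta)/\alpha}m'(t)\,dt \tag{S8}
$$
whenever both limits lie in $J$.

If $\alpha>1$, there is an $x_0$ such that the upper limit exceeds $x+2$ for all $x\le x_0$. Integrating (S8) gives $\int_{-\infty}^{x_0}m'\ge2\int_{-\infty}^{x_0}m'$. This is impossible, because the integral is positive and finite.

Hence $m(u)=\mu(u-\delta)$, where $\delta=-\beta>0$. Suppose that $\eta^*<\infty$. Then $\sup\Theta<\infty$, because $b_1$ is increasing and convex. The last identity continues $m$ analytically across $\eta^*$. The equation $b_1'=m(b_1)$ then continues $b_1$, and so $e^b=(e^{b_1})'$, across $\sup\Theta$. But the Laplace transform of a positive measure is singular at each finite end of its interval of convergence (Widder, 1941, Chapter II). So $J=\mathbb R$, and (S8) reads
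$$
m'(x)=\int_0^\delta m'(x+t)\,dt,\qquad x\in\mathbb R .
$$

We now use the theorem of Deny (1960). If the support of a positive measure $\sigma$ generates $\mathbb R$, every non-negative continuous solution of $f(x)=\int f(x+t)\,d\sigma(t)$ is a mixture of functions $e^{\lambda x}$ with $\int e^{\lambda t}d\sigma(t)=1$. Here there is exactly one such real $\lambda$, so $m'$ is proportional to $e^{\lambda x}$. Since $m>0$, we have $\lambda>0$. As $h=m$ and $\mu=m+m'$, equation (S6) holds, and the argument following it gives case (iii) or (iv).

(c) Sufficiency is immediate. For necessity, suppose first that $\mu'$ is not of the form $Ce^{\lambda\eta}$. All three effects must then fall under case (v), so each is an affine function of an exponential variable. But the convolution of two such densities is continuous on $\mathbb R$, whereas an exponential density is not.

Hence $\mu'=Ce^{\lambda\eta}$. By (2), such a link is always retained, so part (b) applies. If $\lambda=0$, all three effects fall under case (i), as required.

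Otherwise the family determines one of cases (ii)–(iv), and the value of $r$. For each of the three effects, put $\rho(t)=Ee^{(t+1)\lambda Z}/Ee^{t\lambda Z}$ for $t\geq0$. In case (ii), $\rho(t)$ is proportional to $a+t$. In cases (iii) and (iv), it is proportional to $(a+t)/(r+t)$ with $a<r$. By independence, the function $\rho$ for $Z_1+Z_2$ is the product of those for $Z_1$ and $Z_2$. It is therefore quadratic in the first case, and has a double pole at $-r$ in the second. Either is a contradiction. ∎

### S5. Proof of Proposition 3

*Existence of $Z_\gamma$.* The function $U$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Put $G(x)=M(U^{-1}(\log x))$ for $x>0$. We show that $G$ extends to the upper half-plane with positive imaginary part. The inversion argument is of the kind used in free probability (Biane, 1997).

Write $\gamma=\cos\omega$ with $0<\omega<\pi/2$, and let
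$$
\Omega=\{t\in\mathbb C:\ \operatorname{Im}t>0,\ \gamma(1+|t|^2)+2\operatorname{Re}t>0\}.
$$
This is the upper half-plane with a half-disc removed, whose diameter lies on the negative axis. It is simply connected and contains no zero of $tD(t)$ or of $\gamma+2t+\gamma t^2$. So $U$ continues analytically to $\Omega$, with $U'\neq0$. Direct calculation, using partial fractions for $U'$, gives
$$
\operatorname{Im}M(t)=\frac{\operatorname{Im}t\,\{\gamma(1+|t|^2)+2\operatorname{Re}t\}}{|D(t)|^2}>0,\qquad
\operatorname{Im}U(t)=\arg t+\tan\omega\,\log\left|\frac{t+e^{i\omega}}{t+e^{-i\omega}}\right| .
$$

Consider the boundary of $\Omega$. We have $\operatorname{Im}U=0$ on the positive axis and $\operatorname{Im}U=\pi$ on the negative axis. Also $|\operatorname{Re}U|\to\infty$ as $t\to0$ or $t\to\infty$. On the semicircle, write $\arg t=\pi-\xi$. Then $\gamma(1+|t|^2)=2|t|\cos\xi$, so $0\le\xi\le\omega$ and
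$$
|t+e^{\pm i\omega}|^2=2|t|\sin\omega\cos\xi\,(\tan\omega\pm\tan\xi).
$$
Consequently
$$
\operatorname{Im}U=\pi-\xi+\tan\omega\,\operatorname{artanh}\frac{\tan\xi}{\tan\omega}\ \ge\ \pi-\xi+\tan\xi\ \ge\ \pi,
$$
with limit $+\infty$ at the point where $\xi=\omega$.

Let $\Sigma=\{u\in\mathbb C:0<\operatorname{Im}u<\pi\}$. These boundary values show that $U:\Omega\cap U^{-1}(\Sigma)\to\Sigma$ is proper. It is also locally conformal, so it is a covering. Since $\Sigma$ is simply connected, the component adjoining the positive axis is mapped bijectively onto $\Sigma$. This gives the required extension of $G$.

A non-negative function on $(0,\infty)$ with such an extension has the form
$$
G(x)=c_0+c_1x+\int_{(0,\infty)}\frac{x}{x+w}\,d\sigma(w),
$$
where $c_0,c_1\ge0$ and $\sigma$ is a positive measure, uniquely determined by $G$ (Schilling et al., 2012, Chapter 6). As $G(0+)=0$ and $G(\infty)=1$, we have $c_0=c_1=0$, and $\sigma$ is a probability measure. Taking $e^{-Z_\gamma}\sim\sigma$ gives (3).

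The identities $U(1/t)=-U(t)$ and $M(1/t)=1-M(t)$ show that $Z_\gamma$ is symmetric. The function $e^{U(t)}$ is analytic at $t=0$, with a simple zero there, so $G$ is analytic at zero. By Stieltjes inversion, $\sigma$ has no mass near zero. With symmetry, this shows that $Z_\gamma$ is bounded.

*Part (a).* Any two non-degenerate distributions on $\{0,1\}$ are tilts of each other.

*Part (b).* Put $q(u)=Ep(u+Z)$. Since $p'=p(1-p)$, the probabilities of $0,1,2$ under $Q_u$ are
$$
1-q-q',\qquad 2q',\qquad q-q' .
$$
Differentiation gives $M'=(\gamma+2t+\gamma t^2)/D^2$, so $M'/U'=\gamma t/D$. For $Z=Z_\gamma$ and $u=U(t)$, these probabilities are therefore $(1,2\gamma t,t^2)/D(t)$. They form an exponential family. They are not binomial, so $Z_\gamma$ is non-degenerate.

Conversely, suppose that the model is collapsible. Then $Q_u$ has this form for a fixed $\gamma>0$ and a smooth function $t(u)>0$. The strict Cauchy–Schwarz inequality $\{Ep(1-p)\}^2<Ep^2\,E(1-p)^2$ gives $\gamma<1$. From $q=M(t)$ and $q'=\gamma t/D(t)$ we obtain $U'(t)\,t'(u)=1$. Hence $q(u)=Ep(u+c+Z_\gamma)$ on $I$ for some constant $c$, and on $\mathbb R$ by analyticity. Uniqueness of $\sigma$ shows that $Z$ is distributed as $c+Z_\gamma$.

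*Part (c).* Put $\Phi_y(u)=E[p^y(1-p)^{N-y}]$, where $p=p(u+Z)$. Differentiating $\Phi_y+\Phi_{y+1}=E[p^y(1-p)^{N-1-y}]$ gives
$$
\Phi_y'+\Phi_{y+1}'=y\Phi_y-(N-1-y)\Phi_{y+1},\qquad y=0,1,2 .
$$
Suppose that the model is collapsible. Then $\Phi_{y+1}/\Phi_y=t_ye^{\psi}$ for constants $t_y$, where $\psi$ is smooth and strictly increasing, and $\Phi_y'=\psi'(y-m)\Phi_y$. The strict Cauchy–Schwarz inequality gives $t_0<t_1<t_2$.

Put $\delta=1-\psi'$, $A=\psi'm$ and $B=N-A-\delta$. The three identities become
$$
A+\delta y=t_ye^\psi(B-\delta y),\qquad y=0,1,2 .
$$
If $\delta=0$ at some $u$, they force $A=B=0$, contrary to $A+B+\delta=N$. So $\delta$ never vanishes.

The identities say that $(A,\delta,e^\psi B,e^\psi\delta)$ is orthogonal to the three constant vectors $(1,y,-t_y,yt_y)$. These vectors are linearly independent. Indeed, their first two coordinates force any relation to have coefficients proportional to $(1,-2,1)$, and the last coordinate of that combination is $2(t_2-t_1)\ne0$. Thus $(A,\delta,e^\psi B,e^\psi\delta)$ stays on a fixed line through the origin as $u$ varies. The ratio $e^\psi$ of its fourth and second coordinates is then constant, a contradiction. ∎
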